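# CONTROL SEQUENCES THAT SEPARATE HILBERT SPACES FROM UNIFORMLY CONVEX AND UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct control sequences for which the resolvent iteration of Iemoto and Takahashi converges strongly for every m-accretive operator with a zero in every Hilbert space and every $L^p$ space, $1<p<\infty$, but fails to converge even weakly for a linear m-accretive operator in a uniformly convex and uniformly smooth space. The resolvent parameters tend to zero, and the anchor is used during the $m$-th unit of time only with probability $p_m$. For nonincreasing $p_m\ge1/m$ with $mp_m\ge(\log m)^2$ eventually, we find the exact threshold: almost surely, the iteration converges in all uniformly smooth spaces if and only if $p_m=m^{-o(1)}$. The same holds for Halpern's iteration of nonexpansive mappings defined on the whole space.

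*2020 Mathematics Subject Classification*: Primary 47H06; Secondary 47J25, 46B20, 47A35.

*Key words and phrases*: m-accretive operator, resolvent, Halpern's iteration, uniformly smooth space, twisted sum.

## 1. Introduction

Consider the inclusion $0\in Av$, where $A$ is an m-accretive operator in a real Banach space $E$ and $A^{-1}0\neq\emptyset$. Put $J_\lambda=(I+\lambda A)^{-1}$. Kamimura and Takahashi combined the proximal point algorithm with the iterations of Halpern and Mann, first in Hilbert spaces [14] and then in Banach spaces [15]. Iemoto and Takahashi [11] merged their two schemes into one: $x_0=x\in E$ and

$$x_{n+1}=\alpha_nx+\beta_nx_n+\gamma_nJ_{\lambda_n}x_n,\qquad n=0,1,2,\dots,\tag{1}$$

where $\alpha_n,\beta_n,\gamma_n\geq0$, $\alpha_n+\beta_n+\gamma_n=1$ and $\lambda_n>0$. For uniformly convex and uniformly smooth $E$, they obtained strong convergence when $\sum\alpha_n=\infty$, $\alpha_n\to0$, $\beta_n\to0$ and $\lambda_n\to\infty$. They obtained weak convergence when $\sum\alpha_n<\infty$, $\limsup\beta_n<1$ and $\liminf\lambda_n>0$.

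Later work weakened these conditions. Assuming $\alpha_n\to0$ and $\sum\alpha_n=\infty$, Wang and Cui [23] proved strong convergence in Hilbert spaces when $\liminf\gamma_n>0$ and $\liminf\lambda_n>0$. Aoyama and Toyoda [1] proved it for $\beta_n=0$ and $\inf\lambda_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm. Likewise, Wittmann's conditions [24] for Halpern's iteration [10] were carried to Banach spaces by Shioji and Takahashi [21]. Oscillating weights can destroy the convergence of Halpern's iteration and of its continuous analogue, but the examples in [5, 22] are already Euclidean.

This pattern raises a question. *If a control sequence makes (1) converge strongly for all operators in all Hilbert spaces, must it do so in all uniformly convex and uniformly smooth spaces?*

In this paper we show that the answer is no. To our knowledge, no counterexample was known. We also locate the failure exactly in the following family of control sequences. Let $\{p_m\}_{m\ge1}$ satisfy

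$$1\ge p_1\ge p_2\ge\cdots,\qquad mp_m\ge1\ \text{ for all }m,\qquad mp_m\ge(\log m)^2\ \text{ for large }m.\tag{2}$$

Let $\xi_m\in\{0,1\}$ be independent with $\mathbb P(\xi_m=1)=p_m$, and put

$$a_m=\frac{\xi_m}{mp_m}.\tag{3}$$

Thus $a_m$ is a sparse version of the usual weight $1/m$, with the same mean. Divide the steps into consecutive *rounds* $m=1,2,\dots$, where round $m$ has $d_m=4^{\lfloor\log_2m\rfloor}$ steps. For $n$ in round $m$, set

$$\alpha_n=\frac{a_m}{d_m},\qquad\beta_n=0,\qquad\gamma_n=1-\alpha_n,\qquad\lambda_n=\frac1{d_m}.\tag{4}$$

Theorem 3.3 shows that, almost surely, these controls give strong convergence in all Hilbert spaces and all $L^p$, $1<p<\infty$. If $p_m=m^{-o(1)}$, they do so in every uniformly smooth space. Otherwise there is a uniformly convex and uniformly smooth space in which, for one linear operator, (1) converges only weakly from one point and not even weakly from another. By [1], such an example with $\beta_n=0$ cannot have $\inf\lambda_n>0$. The threshold is exact within the family (4); we do not characterize all deterministic control sequences.

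The proof rests on two deterministic results. Theorem 3.1 derives nonlinear convergence, for blockwise constant resolvent and relaxation parameters, from a linear estimate on the weights. Theorem 3.2 shows that the indicator of a set of integers containing no large sumsets is a matrix coefficient of an isometry of a uniformly convex and uniformly smooth space.

The second result uses twisted sums, which come from [7, 12, 13]. The use of additively thin sets to produce matrix coefficients far from the unitary ones goes back to Rudin's work on weakly almost periodic functions [20]. The spaces in our counterexamples are not uniformly curved in Pisier's sense [18]. The existence of uniformly convex spaces that are not uniformly curved already follows from the work of Cheng and Wang [4], which we do not use.

In the last section we apply our results to Halpern's iteration and to the mean ergodic theorem along subsequences.

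## 2. Preliminaries

All Banach spaces are real and nonzero. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $J$ for the normalized duality mapping. We put $\chi(s)=\exp(2\pi\sqrt{-1}\,s)$.

Let $E$ be uniformly smooth. Then $E^*$ is uniformly convex, $J$ is single-valued and uniformly continuous on bounded sets, and

$$\|u\|^2+2\langle v,Ju\rangle\le\|u+v\|^2\le\|u\|^2+2\langle v,J(u+v)\rangle.\tag{5}$$

Moreover, $E^*$ has type greater than one [17]. Hence, for independent random signs $\varepsilon_i$,

$$\tau_r:=\sup\Big\{\mathbb E\Big\|\frac1r\sum_{i=1}^r\varepsilon_ig_i\Big\|:g_i\in E^*,\ \|g_i\|\le1\Big\}\to0\qquad(r\to\infty).\tag{6}$$

If $X$ is uniformly convex and uniformly smooth, so is $L^2(0,1;X)$, by [6] and duality.

An operator $A\subset E\times E$ is m-accretive if each $J_\lambda$, $\lambda>0$, is a nonexpansive mapping defined on all of $E$. Its fixed point set is then $A^{-1}0$. If $T:E\to E$ is nonexpansive, $I-T$ is m-accretive. If $-A$ generates a strongly continuous group $\{V_t\}$ of linear isometries, then $A$ is m-accretive and

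$$J_\lambda x=\int_0^\infty e^{-s}V_{\lambda s}x\,ds.\tag{7}$$

Consider the operators on scalar $L^2$ spaces that have norm at most $\varepsilon$ and are contractions on $L^1$ and $L^\infty$. Let $\Delta_E(\varepsilon)$ be the supremum of their norms on the corresponding $E$-valued $L^2$ spaces. The space $E$ is *uniformly curved* if $\Delta_E(\varepsilon)\to0$ as $\varepsilon\to0$; see [18]. Hilbert spaces have this property, and by interpolation so do $L^p$ and the Schatten classes for $1<p<\infty$. It passes to closed subspaces and to equivalent norms.

Let $\mu$ be a probability on an interval of $W$ integers, and let $\nu$ be the uniform probability on that interval. Define

$$D_E(\mu)=\sup_f\frac1W\sum_{t\in\mathbb Z}\Big\|\sum_j(\mu(j)-\nu(j))f_{j+t}\Big\|,$$

where $f$ ranges over sequences in the unit ball of $E^*$ that vanish outside some interval of $W$ integers. At most $2W$ values of $t$ contribute. The operator applied to $f$ is the adjoint of convolution by $\mu-\nu$ on $\ell^2(\mathbb Z;E)$. The Cauchy–Schwarz inequality therefore gives

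$$D_E(\mu)\le2\sqrt2\,\Delta_E\Big(\frac12\sup_s\Big|\sum_j(\mu(j)-\nu(j))\chi(js)\Big|\Big).\tag{8}$$

If $\tilde\mu(md+j)=\mu(m)/d$ for $0\le j<d$, then

$$D_E(\tilde\mu)\le D_E(\mu).\tag{9}$$

To see this, write $t=t'd+t''$ with $0\le t''<d$, use the triangle inequality in $j$, and apply the definition of $D_E(\mu)$ to each sequence $m\mapsto f_{md+j+t''}$.

Finally, let $0=n_0<n_1<\cdots$, and put

$$\Lambda_k=\{n_k,\dots,n_{k+1}-1\},\qquad W_k=n_{k+1}-n_k,\qquad\sigma_k=\sum_{n\in\Lambda_k}\alpha_n.$$

We call $\{\alpha_n\}\subset[0,1]$ *$E$-balanced* on the blocks $\Lambda_k$ if $\sigma_k>0$ for large $k$ and

$$\sigma_k\to0,\qquad\sum_k\sigma_k=\infty,\qquad D_E\big((\alpha_n/\sigma_k)_{n\in\Lambda_k}\big)\to0.$$

## 3. Main Theorems

We study (1) without error terms. When $\sum\alpha_n=\infty$, adding summable errors as in [11] changes the iterates by a sequence tending to zero, so none of our conclusions is affected.

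We shall use three known results.

**Lemma 3.1** (Reich [19]; see also [11, Lemma 3.1]). *Let $E$ be uniformly smooth and let $A$ be m-accretive with $A^{-1}0\ne\emptyset$. Then $Px=\lim_{t\to\infty}J_tx$ exists strongly for each $x\in E$, and $P$ is the sunny nonexpansive retraction onto $A^{-1}0$.*

**Lemma 3.2** (Kalton [12]; Enflo–Lindenstrauss–Pisier [7]). *Let $X$ be a quasi-Banach space with a closed subspace $Y$. If $Y$ and $X/Y$ are isomorphic to uniformly convex Banach spaces, then so is $X$.*

Here [12] gives local convexity, and [7] then gives superreflexivity.

**Lemma 3.3** (Bader–Furman–Gelander–Monod [2, Proposition 2.3]). *A uniformly bounded group of linear operators on a uniformly convex space acts isometrically for some equivalent norm that is both uniformly convex and uniformly smooth.*

The next lemma is the step from linear estimates to nonlinear orbits.

**Lemma 3.4.** *Let $E$ be uniformly smooth and $\varepsilon>0$. There is $\delta>0$ with the following property. Let $T:E\to E$ be nonexpansive with $T0=0$, let $\|y\|\le1$, and let $\mu$ be a probability on $\{1,\dots,W\}$. If*

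$$W\ge1/\delta,\qquad\|y\|^2-\|T^Wy\|^2\le\delta,\qquad D_E(\mu)\le\delta,$$

*then $\big\|\sum_{j=1}^W(\mu(j)-1/W)J(T^jy)\big\|\le\varepsilon$.*

*Proof.* Assume $\delta\le1/16$. Put $s=\sqrt\delta$ and $h=\lceil sW\rceil$, so that $s\le h/W\le2s\le1/2$. Let $\omega$ be the modulus of continuity of $J$ on the ball of radius $2$, and let $\nu$ be uniform on $\{1,\dots,W\}$. Put $y_j=T^jy$ and $f_j=Jy_j$ for $1\le j\le W$, and $f_j=0$ for other $j$.

First, every interval $Q$ of $h$ integers satisfies

$$\mu(Q)\le\frac{2h}W+\frac{\delta W}h\le5s.\tag{10}$$

Indeed, test $D_E(\mu)$ on a unit vector times the indicator of an interval of $2h$ integers. At least $h$ translates of this interval contain $Q$, so $h(\mu(Q)-2h/W)\le\delta W$.

Next let $\|v\|=s$ and $1\le i\le j\le W$. Put $v'=T^{j-i}v$, so that $\|v'\|\le s$. By (5),

$$\|y_j\|^2-2\langle v',f_j\rangle\le\|y_j-v'\|^2\le\|y_i-v\|^2\le\|y_i\|^2-2\langle v,f_i\rangle+2s\omega(s).$$

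The norms $\|y_j\|$ are nonincreasing, so $\|y_i\|^2-\|y_j\|^2\le\delta$. Hence

$$\langle v,f_i\rangle\le\langle T^{j-i}v,f_j\rangle+\delta/2+s\omega(s).\tag{11}$$

Write $F_\rho(t)=\sum_j\rho(j)f_{j+t}$, and let $\rho$ be $\mu$ or $(\mu+\nu)/2$. Take $-h\le t\le t'\le h$. We may apply (11) to the pair $(j+t,j+t')$ whenever $h<j\le W-h$, and the vector $T^{t'-t}v$ does not depend on $j$. By (10), the remaining $j$ have $\rho$-mass at most $10s$. Averaging over $j$ and taking the supremum over $v$, we obtain

$$\|F_\rho(t)\|\le\|F_\rho(t')\|+\omega(s)+21s.\tag{12}$$

Since $D_E(\mu)\le\delta$, there are $t_-\in[-h,-1]$ and $t_+\in[1,h]$ with

$$\|F_\mu(t_\pm)-F_\nu(t_\pm)\|\le\delta W/h\le s.$$

Also $\|F_\nu(t_\pm)-F_\nu(0)\|\le h/W\le2s$. Thus $\|F_\rho(t_\pm)-F_\nu(0)\|\le3s$. Applying (12) to $(t_-,0)$ and to $(0,t_+)$ gives

$$\big|\,\|F_\rho(0)\|-\|F_\nu(0)\|\,\big|\le\omega(s)+24s.$$

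So $F_\mu(0)$, $F_\nu(0)$ and their midpoint lie in the unit ball of $E^*$ and have nearly equal norms. By uniform convexity, $\|F_\mu(0)-F_\nu(0)\|\le\varepsilon$ when $\delta$ is small enough. ∎

**Lemma 3.5.** *Let $E$ be uniformly smooth, let $x,z\in E$, and let $\{\alpha_n\}$ be $E$-balanced on blocks $\Lambda_k$ with $W_k\to\infty$. Let $T_k:E\to E$ be nonexpansive with $T_kz=z$. Suppose that there are $q_k,u_k\in E$ and $s_k>0$ such that*

$$T_kq_k=q_k-s_ku_k,\qquad q_k\to z,\qquad u_k\to x-z,\qquad s_kW_k\to\infty.\tag{13}$$

*If $x_0=x$ and $x_{n+1}=\alpha_nx+(1-\alpha_n)T_kx_n$ for $n\in\Lambda_k$, then $x_n\to z$.*

*Proof.* After translating and scaling, $z=0$ and $\|x\|\le1$. Then $\|x_n\|\le1$ for all $n$. Put $y_j^k=T_k^jx_{n_k}$. Since $\|x_{n+1}-T_kx_n\|\le2\alpha_n$,

$$\|x_{n_k+j}-y_j^k\|\le2\sigma_k\qquad(0\le j\le W_k).\tag{14}$$

By (5) and (13),

$$\|y_j^k-q_k\|^2+2s_k\langle u_k,J(y_j^k-q_k)\rangle\le\|y_j^k-T_kq_k\|^2\le\|y_{j-1}^k-q_k\|^2.$$

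Sum over $j$ and divide by $2s_kW_k$. The uniform continuity of $J$ yields

$$\limsup_{k\to\infty}\frac1{W_k}\sum_{j=1}^{W_k}\langle x,Jy_j^k\rangle\le0.\tag{15}$$

Put $b_k=\|x_{n_k}\|^2$. By (5), $\|x_{n+1}\|^2\le(1-\alpha_n)\|x_n\|^2+2\alpha_n\langle x,Jx_{n+1}\rangle$. Hence

$$b_{k+1}-b_k\le\sum_{n\in\Lambda_k}\alpha_n\big(2\langle x,Jx_{n+1}\rangle-\|x_n\|^2\big).\tag{16}$$

As in Maingé's method [16], only the blocks on which the norm hardly decreases need attention. Fix $c>0$. We claim that for large $k$,

$$b_{k+1}\le\max\{c,\ b_k-c\sigma_k/2\}.\tag{17}$$

Suppose that (17) fails along a subsequence. On this subsequence, (14) gives

$$\|y_0^k\|^2-\|y_{W_k}^k\|^2\le b_k-b_{k+1}+4\sigma_k\le(c/2+4)\sigma_k\to0.$$

Lemma 3.4, together with (14) and (15), now shows that

$$\sum_{n\in\Lambda_k}\alpha_n\langle x,Jx_{n+1}\rangle\le o(\sigma_k).$$

Also, (14) gives $\|x_n\|\ge\|x_{n_{k+1}}\|-4\sigma_k$ for $n\in\Lambda_k$, so $\|x_n\|^2\ge c-o(1)$ there. Then (16) gives $b_{k+1}-b_k\le-(c-o(1))\sigma_k$, a contradiction.

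From (17) and $\sum\sigma_k=\infty$ we get $\limsup b_k\le c$. Thus $b_k\to0$, and $x_n\to0$ by (14). ∎

**Theorem 3.1.** *Let $E$ be uniformly smooth and let $A$ be m-accretive with $A^{-1}0\ne\emptyset$. Let $\{\alpha_n\}$ be $E$-balanced on blocks $\Lambda_k$. Suppose that $\lambda_n=l_k$ and $\gamma_n=(1-\alpha_n)\theta_k$ for $n\in\Lambda_k$, where $0<\theta_k\le1$ and*

$$\kappa_k:=\theta_k\min\{1,l_k\}W_k\to\infty.$$

*Then the sequence (1) converges strongly to $Px$ for every $x\in E$.*

*Proof.* Put $T_k=(1-\theta_k)I+\theta_kJ_{l_k}$ and

$$t_k=\max\{1,l_k\}\sqrt{\kappa_k},\qquad u_k=x-J_{t_k}x,\qquad q_k=J_{t_k}x+\frac{l_k}{t_k}u_k.$$

Since $u_k/t_k\in AJ_{t_k}x$, we have $J_{l_k}q_k=J_{t_k}x$. Hence $T_kq_k=q_k-s_ku_k$ with $s_k=\theta_kl_k/t_k$, and $s_kW_k=\sqrt{\kappa_k}\to\infty$. By Lemma 3.1, $q_k\to Px$ and $u_k\to x-Px$. Now apply Lemma 3.5 with $z=Px$. ∎

We turn to the construction of spaces. Call a countable family $\{S_k\}_{k\in K}$ of subsets of $\mathbb Z$ *thin* if there are integers $r\ge2$ and $b\ge1$ such that every $r$-element set $C\subset\mathbb Z$ satisfies $C\subset S_k+i$ for at most $b$ pairs $(k,i)\in K\times\mathbb Z$.

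**Theorem 3.2.** *For every thin family $\{S_k\}_{k\in K}$ there are a uniformly convex and uniformly smooth space $X$, a surjective linear isometry $U$ of $X$, a vector $u\in X$ and a bounded family $\{\varphi_k\}\subset X^*$ such that*

$$\langle U^nu,\varphi_k\rangle=1_{S_k}(n)\qquad(n\in\mathbb Z,\ k\in K).$$

*If every $S_k$ is finite, then also $U^nu\rightharpoonup0$ as $n\to\infty$.*

*Proof.* Let $\mathcal L=K\times\mathbb Z$. We use $L=(k,i)\in\mathcal L$ also to denote the set $S_k+i$.

For $v\in\ell^2(\mathbb Z)$, list the points of $L$ at which $v\ne0$ in decreasing order of $|v|$, breaking ties from left to right. Let $F_L(v)$ consist of the first $r-1$ points, or of all of them if there are fewer. Define $\Omega:\ell^2(\mathbb Z)\to\ell^\infty(\mathcal L)$ by

$$(\Omega v)(L)=\sum_{n\in F_L(v)}v(n).$$

Then $\Omega(cv)=c\,\Omega v$ for real $c$, and $\|\Omega v\|_\infty\le r\|v\|_2$. We claim that

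$$\|\Omega(v+v')-\Omega v-\Omega v'\|_{2r}\le6rb^{1/(2r)}(\|v\|_2+\|v'\|_2).\tag{18}$$

Put $w=|v|+|v'|$. Let $w_L$ be the $r$-th largest value of $w$ on $L$, counted with multiplicity. If $w$ has fewer than $r$ nonzero entries on $L$, put $w_L=0$.

Take any $f$ with $|f|\le w$. On $F_L(f)\setminus F_L(w)$ we have $|f|\le w\le w_L$. Now let $n\in F_L(w)\setminus F_L(f)$ with $f(n)\ne0$. Then $F_L(f)$ has $r-1$ points, so it contains some $n'\notin F_L(w)$, and $|f(n)|\le|f(n')|\le w_L$. Therefore

$$\Big|(\Omega f)(L)-\sum_{n\in F_L(w)}f(n)\Big|\le2rw_L.$$

The sum here is linear in $f$. Taking $f=v,v',v+v'$, we see that the $L$-th coordinate of the vector in (18) has modulus at most $6rw_L$. By thinness,

$$\sum_Lw_L^{2r}\le\sum_L\ \sum_{C\subset L,\ |C|=r}\ \prod_{n\in C}w(n)^2\le b\|w\|_2^{2r}.$$

This proves (18).

It follows that

$$X=\{(a,v)\in\ell^\infty(\mathcal L)\times\ell^2(\mathbb Z):a-\Omega v\in\ell^{2r}(\mathcal L)\}$$

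is a vector space with quasi-norm $\|a-\Omega v\|_{2r}+\|v\|_2$. The map $(a,v)\mapsto v$ is a quotient map onto $\ell^2(\mathbb Z)$, because $(\Omega v,v)$ has quasi-norm $\|v\|_2$. Its kernel is $\ell^{2r}(\mathcal L)$. Kernel and quotient are complete, so $X$ is complete. By Lemma 3.2, the quasi-norm is equivalent to a uniformly convex norm.

Let $U$ replace $v(n)$ by $v(n-1)$ and $a(k,i)$ by $a(k,i-1)$. Since $\Omega$ commutes with these shifts, $U$ is a linear bijection preserving the quasi-norm. By Lemma 3.3, it is an isometry for an equivalent uniformly convex and uniformly smooth norm.

Put $u=(\Omega1_{\{0\}},1_{\{0\}})$ and $\varphi_k(a,v)=a(k,0)$. The coordinate functionals are uniformly bounded, because

$$|a(L)|\le\|a-\Omega v\|_{2r}+r\|v\|_2.$$

Since $U^nu=(\Omega1_{\{n\}},1_{\{n\}})$, we get $\langle U^nu,\varphi_k\rangle=1_{S_k}(n)$. If every $S_k$ is finite, each coordinate of $U^nu$ is eventually zero. The coordinates separate points and $X$ is reflexive, so $U^nu\rightharpoonup0$. ∎

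We can now prove the main result.

**Theorem 3.3.** *Let $\{p_m\}$ satisfy (2). Almost surely, the control sequences (4) satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and have the following properties.*

(i) *For every uniformly smooth and uniformly curved $E$, every m-accretive $A$ with $A^{-1}0\ne\emptyset$ and every $x\in E$, the sequence (1) converges strongly to $Px$.*

(ii) *If $\log(1/p_m)/\log m\to0$, the conclusion of (i) holds in every uniformly smooth space.*

(iii) *If $\limsup\log(1/p_m)/\log m>0$, there are a uniformly convex and uniformly smooth space $E$, a linear m-accretive operator $A$ and points $x',x''\in E$ such that (1) converges weakly but not strongly for $x=x'$, and does not converge weakly for $x=x''$.*

*The exceptional null set in (i) and (ii) does not depend on $E$, $A$ or $x$. The example in (iii) depends on the realization of $\{\xi_m\}$.*

*Proof.* For $i\ge1$, let $M_i$ be the largest power of $2$ not exceeding $\sqrt i$. Split $[2^i,2^{i+1})$ into $M_i$ intervals $B$, each of $\ell=2^i/M_i$ integers. The steps in the rounds of one interval $B$ form a block, and round $1$ forms the initial block. Limits over $B$ are taken as $i\to\infty$.

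On the block of $B$, $\lambda_n=4^{-i}$ is constant and $\kappa_k=\ell\to\infty$. By Theorem 3.1, parts (i) and (ii) follow once $\{\alpha_n\}$ is shown to be $E$-balanced.

Put $\zeta_m=\xi_m/p_m$ and $p_B=\min_{m\in B}p_m$. We first show that, almost surely,

$$\sup_s\Big|\frac1\ell\sum_{m\in B}(\zeta_m-1)\chi(ms)\Big|\to0.\tag{19}$$

This is a standard estimate for random sets; compare [3]. The variables $(\zeta_m-1)/\ell$ are independent and centered. Their moduli, and the sum of their variances, are at most $1/(\ell p_B)$, which is $O(i^{-3/2})$ by (2). By Bernstein's inequality, for fixed $s$ the modulus in (19) exceeds $\varepsilon$ with probability at most $4\exp(-c_\varepsilon i^{3/2})$. The sum has Lipschitz constant $O(4^i)$ in $s$, so it suffices to check $8^i$ equally spaced points of $[0,1)$. The Borel–Cantelli lemma gives (19).

Let $\sigma_B=\sum_{m\in B}a_m$. Use (19) at $s=0$ and the fact that $\max B/\min B\to1$. We find that $\mu_B(m)=a_m/\sigma_B$ is eventually defined, and

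$$\sigma_B=(1+o(1))\sum_{m\in B}\frac1m,\qquad\sum_{m\in B}\Big|\mu_B(m)-\frac{\zeta_m}\ell\Big|\to0.\tag{20}$$

Thus $\sigma_B\to0$ and $\sum_B\sigma_B=\infty$. In particular, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. By (9), it remains for (i) and (ii) to prove $D_E(\mu_B)\to0$.

(i) This follows from (8), (19) and (20).

(ii) We use sampling, in the manner of Maurey's empirical method. Fix $r\ge1$. Partition the tuples $(y,z)\in B^r\times B^r$ into classes, two tuples being equivalent if they differ by a multiple of $(1,\dots,1)$. There are at most $2r\ell^{2r-1}$ classes, each with at most $\ell$ members. Put

$$Q_B=\ell^{-2r}\sum_{\text{classes }\mathcal C}\Big|\sum_{(y,z)\in\mathcal C}(\zeta_{y_1}\cdots\zeta_{y_r}-1)\Big|.$$

Every summand has modulus at most $p_B^{-r}$. In a class where the $y_j$ are distinct, the summands are centered, and each is independent of all but at most $r^2$ of them. The expected modulus of their sum is thus at most $r\sqrt\ell\,p_B^{-r}$. Tuples with a repeated $y_j$ form a proportion at most $r^2/\ell$. Hence

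$$\mathbb EQ_B\le3r^2p_B^{-r}\ell^{-1/2}.$$

By hypothesis $p_B^{-r}=2^{o(i)}$, so $\sum_B\mathbb EQ_B<\infty$. Almost surely, therefore, $Q_B\to0$ for every $r$. This event does not involve $E$.

Let $f$ be as in the definition of $D_E(\mu_B)$, let $\nu$ be uniform on $B$, and put

$$G(y,z)=\frac1\ell\sum_t\Big\|\frac1r\sum_{j=1}^r(f_{y_j+t}-f_{z_j+t})\Big\|.$$

Then $0\le G\le2$, and $G$ is constant on classes. By Jensen's inequality and (20),

$$\frac1\ell\sum_t\Big\|\sum_m(\mu_B(m)-\nu(m))f_{m+t}\Big\|\le\int G\,d(\mu_B^{\otimes r}\otimes\nu^{\otimes r})\le\int G\,d\nu^{\otimes2r}+2Q_B+o(1),$$

uniformly in $f$. Under $\nu^{\otimes2r}$, the $r$ vectors $f_{y_j+t}-f_{z_j+t}$ are independent and symmetric, with norms at most $2$. At most $2\ell$ values of $t$ contribute, so the last integral is at most $4\tau_r$. Thus $\limsup D_E(\mu_B)\le4\tau_r$ for every $r$, and (6) proves (ii).

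(iii) *Step 1: thin sets.* The counting in this step is of the kind introduced by Erdős and Rényi [8]. There is $\theta>0$ such that $p_N\le N^{-\theta}$ for infinitely many $N$. Fix an integer $r\ge2$ with $r\theta\ge2$, and put $R=\{m:\xi_m=1\}$.

For such an $N$, a given $r$-element subset of $[N,2N)$ lies in $R$ with probability at most $N^{-2}$. So the probability that $R\cap[N,2N)$ contains $r$ disjoint translates of some $r$-element set is at most

$$N^{r-1}N^rN^{-2r}=1/N.$$

A translate of an $r$-element set meets at most $r^2$ of its translates. Outside this event, therefore, no $r$-element set has more than $r^3$ translates in $R\cap[N,2N)$. Also, the probability that $R\cap[N,2N)$ contains an $r$-element set of diameter at most $D$ is at most $D^{r-1}/N$.

Choose such integers $N_0<N_1<\cdots$ deterministically, with

$$N_0\ge10,\qquad N_k\ge N_{k-1}^3,\qquad\sum_{k\ge1}(2N_{k-1})^r/N_k<\infty.$$

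Put $R_k=R\cap[N_k,2N_k)$ and $S_k=3N_k-R_k\subset[N_k,2N_k]$. By the Borel–Cantelli lemma, almost surely there is $k_0\geq1$ such that for $k\ge k_0$:

(a) $S_k$ contains at most $r^3$ translates of any $r$-element set;

(b) every $r$-element subset of $S_k$ has diameter greater than $2N_{k-1}$.

Put $S=\bigcup_{k\ge k_0}S_k$, and let $C$ have $r$ elements. Suppose that a translate of $C$ lies in $S$ and has its maximum in $S_k$. Then

$$2N_{k-1}<\operatorname{diam}C\le2N_k.$$

The lower bound follows from (b) if the translate lies in $S_k$, and from $N_k>4N_{k-1}$ otherwise. Hence $C$ determines $k$.

At most $r^3$ of these translates lie in $S_k$. The others have their minima in $[1,2N_{k-1}]$. Their maxima therefore form a subset of $S_k$ of diameter at most $2N_{k-1}$, and by (b) there are fewer than $r$ of them. So the one-member family $\{S\}$ is thin. Since the $S_k$ are disjoint subsets of $S$, the family $\{S_k\}_{k\ge k_0}$ is thin too.

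*Step 2: the linear iteration.* By (2), $\sum\mathbb Ea_m^2=\sum1/(m^2p_m)<\infty$. So, almost surely, $\sum a_m^2<\infty$ and $\sum(a_m-1/m)$ converges. Fix a realization with these properties and those of Step 1. From now on, probabilities refer only to the auxiliary variables introduced next.

Let $-A$ generate a strongly continuous isometry group $\{V_t\}$. Since $p_1=1$, we have $\alpha_0=1$, and for $n\ge1$,

$$x_n=\sum_{j<n}w_{n,j}J_{\lambda_{n-1}}\cdots J_{\lambda_{j+1}}x,\qquad w_{n,j}=\alpha_j\prod_{j<l<n}(1-\alpha_l),\qquad\sum_{j<n}w_{n,j}=1.$$

Choose $j$ with probabilities $w_{n,j}$, and let $\mathbf m_n$ be its round. Given $j$, let $\mathbf t_n$ be a sum of independent exponential variables with means $\lambda_{j+1},\dots,\lambda_{n-1}$. By (7),

$$x_n=\mathbb E\,V_{\mathbf t_n}x.$$

Let $M$ be the round of step $n-1$. Always $\mathbf m_n\in R$. For $m<M$, the probability that $\mathbf m_n\le m$ is the product of $1-\alpha_l$ over the steps $l<n$ after round $m$. By the convergence of the two series above, this product is $(1+o(1))m/M$ as $m\to\infty$. Hence

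$$\mathbf m_n/M\ \text{ converges in distribution to the uniform law on }[0,1].\tag{21}$$

Given that $j$ is in round $m$, the mean of $\mathbf t_n$ is within $1$ of $M-m$, and its variance is at most $\sum_{l\ge m}1/d_l\le8/m$. By Chebyshev's inequality and (21),

$$\mathbb P\big(|\mathbf t_n-(M-\mathbf m_n)|>2\big)\to0.\tag{22}$$

Three consequences of (21) and (22) will be used:

(c) $\mathbf t_n\to\infty$ in probability;

(d) if $M=3N_k$, then $\operatorname{dist}(\mathbf t_n,S_k)\le2$ with probability at least $1/3-o(1)$, because $\mathbb P(\mathbf m_n\in R_k)\to1/3$;

(e) if $M=N_k^2$, then $\operatorname{dist}(\mathbf t_n,S)\ge4$ with probability $1-o(1)$, because $S$ does not meet $(2N_k,N_k^3)$.

*Step 3: the operator.* Apply Theorem 3.2 to either family from Step 1. Let $Z$ be the space of locally square integrable $g:\mathbb R\to X$ with $g(s+1)=Ug(s)$ almost everywhere, normed as $L^2(0,1;X)$. It is uniformly convex and uniformly smooth. The translations $(V_tg)(s)=g(s+t)$ form a strongly continuous isometry group on $Z$. Let $-A$ be its generator, and take $x(s)=U^{\lfloor s\rfloor}u$.

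For a member $S'$ of the family, with functional $\varphi$, put $\Phi_{S'}(g)=\int_{-3}^3\langle g(s),\varphi\rangle\,ds$. These functionals are uniformly bounded, and

$$\langle V_tx,\Phi_{S'}\rangle=\int_{t-3}^{t+3}1_{S'}(\lfloor s\rfloor)\,ds.$$

This number lies in $[0,6]$. It is at least $1$ if $\operatorname{dist}(t,S')\le2$, and it vanishes if $\operatorname{dist}(t,S')\ge4$.

For the family $\{S_k\}$, we have $U^nu\rightharpoonup0$, so $V_tx\rightharpoonup0$ by dominated convergence. By (c), $x_n\rightharpoonup0$. By (d), $\langle x_n,\Phi_{S_k}\rangle\ge1/3-o(1)$ when $M=3N_k$. So the convergence is not strong.

For the family $\{S\}$, the numbers $\langle x_n,\Phi_S\rangle$ are at least $1/3-o(1)$ when $M=3N_k$, by (d). They tend to $0$ when $M=N_k^2$, by (e). So $\{x_n\}$ does not converge weakly.

The $\ell^2$-sum of the two spaces, with the direct sum of the two operators, proves (iii). ∎

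## 4. Applications

We first consider Halpern's iteration for a nonexpansive mapping $T$, with the weights (3):

$$x_0=x,\qquad x_m=a_mx+(1-a_m)Tx_{m-1},\quad m=1,2,\dots.\tag{23}$$

**Theorem 4.1.** *Let $\{p_m\}$ satisfy (2). Almost surely, the following hold.*

(i) *For every uniformly smooth and uniformly curved $E$, every nonexpansive $T:E\to E$ with a fixed point and every $x\in E$, the sequence (23) converges strongly to a fixed point of $T$.*

(ii) *If $\log(1/p_m)/\log m\to0$, the same is true in every uniformly smooth space.*

(iii) *Otherwise there is a surjective linear isometry $T$ of a uniformly convex and uniformly smooth space for which (23) converges weakly but not strongly from one point, and does not converge weakly from another.*

*Proof.* In cases (i) and (ii), the proof of Theorem 3.3 shows that $\{a_m\}$ is $E$-balanced on the intervals $B$. Put $A=I-T$, $t_k=\sqrt{W_k}$ and $q_k=J_{t_k}x$. Then $Tq_k=q_k-(x-q_k)/t_k$. By Lemma 3.1, condition (13) holds with $z=Px$, and Lemma 3.5 applies.

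In case (iii), take $T=U$ and $x=u$ from Theorem 3.2 for each of the two thin families. Step 2, with one step in each round, gives $x_M=\mathbb E\,U^{M-\mathbf m_M}u$, where $\mathbf m_M\in R$ satisfies (21). So (c), (d) and (e) hold for $M-\mathbf m_M$, with distance $0$ in (d). We conclude as in Step 3, using the functionals $\varphi$ in place of $\Phi$. ∎

**Remark 1.** In a Hilbert space, (i) also covers a nonexpansive self-mapping, with a fixed point, of a closed convex set containing $x$: compose it with the metric projection. Thus Halpern's problem [10] of finding all weights that guarantee convergence has different answers for Hilbert spaces and for uniformly convex and uniformly smooth spaces.

Our second application is to ergodic averages. Suppose that integers $r_1<r_2<\cdots$ satisfy

$$\frac1n\sum_{j=1}^n\chi(r_js)\to0\qquad\text{for every }s\notin\mathbb Z.\tag{24}$$

Then $\frac1n\sum_{j\le n}U^{r_j}$ converges strongly for every unitary operator $U$; see [9]. This theorem does not extend to the spaces considered here.

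**Theorem 4.2.** *There are a sequence satisfying (24), a surjective linear isometry $U$ of a uniformly convex and uniformly smooth space, and a vector $u$ such that $\frac1n\sum_{j\le n}U^{r_j}u$ does not converge weakly.*

*Proof.* Take $p_m=m^{-1/2}$, and let $\{r_j\}$ enumerate a typical set $R$. On each interval $B$, $p_m$ is constant up to a factor $1+o(1)$. So (19) gives

$$|R\cap B|\sim\sum_{m\in B}p_m,\qquad\sum_{m\in R\cap B}\chi(ms)=o(|R\cap B|)\quad(s\notin\mathbb Z).$$

Hence $|R\cap[1,N]|\sim2\sqrt N$, and the interval $B$ containing $N$ has $o(\sqrt N)$ points of $R$. Summing over the intervals proves (24).

The sets $R_k\subset[N_k,2N_k]$ also satisfy (a) and (b). By the argument of Step 1, the set $R'=\bigcup_{k\ge k_0}R_k$ forms a thin family. Theorem 3.2 gives $U$, $u$ and $\varphi$ with $\langle U^nu,\varphi\rangle=1_{R'}(n)$. The proportion of $R\cap[1,N]$ lying in $R'$ is at least $1-2^{-1/2}-o(1)$ for $N=2N_k$, and tends to $0$ for $N=N_k^2$. So the averages do not converge weakly. ∎
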